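\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Distributed optimization on unknown directed graphs: additive round complexity and a matching lower bound for large, slowly mixing networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the minimization of a sum of smooth, strongly convex costs with condition number $\kappa$ over a fixed but unknown directed graph. Agents have identifiers and common randomness. They know their own out-degrees, the size of the network, and bounds $\phi$ and $\tau$ on its diameter and mixing time. We give a randomized method that broadcasts one quantized vector per agent and round and reaches accuracy $\epsilon$ in $\mathcal{O}\big((\tau+\sqrt{\kappa\tau}+\phi\sqrt{\kappa})\log(\kappa\tau/\epsilon)\big)$ rounds. The factor in front of the logarithm is $\mathcal{O}(\kappa+\tau+\phi^2)$, so conditioning and connectivity add, whereas in gossip-based bounds they multiply. We then show that every algorithm with $\beta$-bit broadcasts, however nonlinear, needs $\Omega(\tau\log(1/\epsilon))$ rounds on some balanced graph of diameter at most $7$, provided that $\tau$ exceeds an absolute constant and $1/\epsilon$ exceeds a fixed power of $\tau\beta$. The graph has polynomially many agents in $1/\epsilon$. In this regime, the method is worst-case optimal up to a constant factor whenever $\kappa\le\min\{\tau,\tau^2/\phi^2\}$. If agents participate with probability $q$, both bounds scale by $1/q$ and match up to a logarithmic factor.
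\end{abstract}

\section{INTRODUCTION}

A network of $n$ agents seeks to
\begin{equation}
\underset{x\in\mathbb{R}^d}{\text{minimize}}\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \label{prob}
\end{equation}
where only agent $i$ has access to $f_i$. When links are one-way, an agent hears its in-neighbors but does not know who hears it. The customary assumption is that it knows \emph{how many} agents hear it. This suffices for push-sum \cite{kempe,nedic15}, for Push-DIGing \cite{nedic17} and for weight balancing \cite{makhdoumi}. All of these use short messages, and their speed depends on how fast a random walk on the graph mixes.

Our starting point is the inexact ADMM method IPD of Yi and Freris \cite{ipd}, which broadcasts one vector and one scalar per round and is designed for partial participation. They state the rate
\begin{equation}
\max\{1-\mathcal{O}(1/\kappa),\ \lambda_2(P)\}, \label{ipdrate}
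\end{equation}
where $\kappa$ is the condition number and $P$ is the lazy random walk on the graph. This expression separates the costs from the network. However, it is a rate per outer iteration, and each iteration contains an averaging loop whose length depends on the network. Counted in communication rounds, the two effects multiply. The same is true of accelerated methods on directed graphs \cite{song}.

This leaves two questions. Can a separation such as (\ref{ipdrate}) hold \emph{per communication round}? And is the random-walk term a property of the problem, or only of the methods in use? On undirected graphs it is a property of the methods: the agents can build a spanning tree, after which only the diameter matters \cite{scaman}.

The lower bounds in \cite{scaman,liang} do not settle the second question. They apply to linear-span methods and rest on the time that information needs to cross a long graph. The closest result for unrestricted algorithms is due to Kuhn and Oshman \cite{kuhn}, who showed that counting with short messages takes polynomial time on directed graphs of diameter two (see also \cite{drucker}). Their model gives the agents no out-degree information, which is what allows the methods above to avoid double counting.

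On the algorithmic side, flooding the minima of random ranks estimates an average without any mixing, but at a cost of order $1/\epsilon^2$ \cite{mosk,charron}. Variance reduction has been used on directed graphs to sample local data \cite{qureshi} or devices \cite{hsieh} within gossip-based methods. We combine flooding with variance reduction in \emph{SMR (Sampled and Mixed Residuals)}. Its gradient estimates come from flooding, and the random walk serves only to keep their variance small.\\
\textbf{Contributions} (in the model of Sec.~II, where $\phi$ bounds the diameter and $\tau$ the mixing time):
\begin{enumerate}
\item For smooth, strongly convex costs, SMR needs $\mathcal{O}\big((\tau+\sqrt{\kappa\tau}+\phi\sqrt\kappa)\log(\kappa\tau/\epsilon)\big)$ rounds. The bound has no further dependence on $n$ or on the imbalance of the graph (Thm.~1). A bound for partial participation follows (Cor.~1).
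\item For $\tau$ above a constant and $\epsilon$ polynomially small in $\tau\beta/q$, \emph{every} algorithm with $\beta$-bit broadcasts and participation probability $q$ needs $\Omega\big((\tau/q)\log(1/\epsilon)\big)$ rounds. This holds for plain averaging, on large balanced graphs of diameter at most $7$ (Thm.~2).
\item In the regime of Thm.~2, with full participation and $\kappa\le\min\{\tau,\tau^2/\phi^2\}$, the optimal worst-case number of rounds is $\Theta(\tau\log(1/\epsilon))$. Optimization then costs no more than averaging, up to a constant factor (Cor.~2).
\end{enumerate}

\section{Notation and model}

The network is a directed graph $\mathcal{G}$ on $[n]:=\{1,\dots,n\}$, $n\ge2$, without loops or parallel arcs. Agent $i$ has in-neighbors $\mathcal{N}_i^{\text{in}}$ and out-degree $d_i$. The graph is \emph{balanced} if $|\mathcal{N}_i^{\text{in}}|=d_i$ for all $i$. As in \cite{ipd}, $P:=(I+AD^{-1})/2$, where $D:=\text{diag}(d_1,\dots,d_n)$ and $A_{ij}$ is the indicator of $j\in\mathcal{N}_i^{\text{in}}$.

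The \emph{mixing time} of $\mathcal{G}$ is the least $t$ such that $\norm{P^tv}_1\le\frac12\norm{v}_1$ for all $v\in\mathbb{R}^n$ with zero sum. If it is at most $\tau$, then $|\lambda_2(P)|\le2^{-1/\tau}$.

For $r=(r_1,\dots,r_n)$ with $r_i\in\mathbb{R}^d$, we write
\[
\bar r:=\frac1n\sum_i r_i,\qquad |r|:=\frac1n\sum_i\norm{r_i}.
\]
The matrix $P$ acts on the agent index, so $|Pr|\le|r|$. For $s\in\mathbb{R}^d$, $r-s$ has entries $r_i-s$.

Time proceeds in rounds. Agent $i$ is active with probability $q_i\ge q>0$, independently across agents and rounds. An active agent broadcasts one string of $\beta$ bits, the same to all its out-neighbors. Messages are buffered by the recipients, as in \cite{ipd}, and can be used from the next round on. After the last round, every agent outputs a vector.

An agent knows its identifier, its cost, its out-degree and the identifiers of its in-neighbors. It also knows $n$, $q$, $\epsilon$, the constants in Assumptions~1 and~2 below, and a common random string. It does not know the identifiers of its out-neighbors. Memory and local computation are unrestricted. An algorithm \emph{reaches accuracy $\epsilon$} if all outputs are within distance $\epsilon$ of the minimizer $x^\star$ of $f$.

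\section{Proposed Method}

Agent $i$ keeps a dual variable $y_i$ that tracks $-\nabla f_i$, and all agents know $\tilde g=-\bar y$ exactly. At a common point $x$, the \emph{residuals} $r_i=\nabla f_i(x)+y_i$ satisfy $\nabla f(x)=\tilde g+\bar r$. It therefore suffices to estimate $\bar r$, and occasionally to shrink the residuals. Two subroutines do this. Both use $Q$, which rounds each coordinate at random and without bias to an adjacent multiple of $\zeta>0$.

\textsc{Sample}$(r)$ is priority sampling \cite{duffield} implemented by flooding. Each agent with $\tilde r_i:=Q(r_i)\neq0$ creates a record $(i,\tilde r_i)$. Its rank is $U_i/\norm{\tilde r_i}$, where the $U_i$ are fresh, independent, uniform on $(0,1)$ and read from the common string. For $\phi+b+1$ rounds, every agent broadcasts the record of least rank that it knows and has not yet broadcast. It then returns
\begin{equation}
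s=\frac1n\sum_{i\in S}\frac{\tilde r_i}{\min\{1,\vartheta\norm{\tilde r_i}\}}. \label{sample}
\end{equation}
Here $S$ indexes the $b+1$ known records of least rank and $\vartheta$ is the next rank. If there are at most $b+1$ records, $S$ contains all of them and $\vartheta=\infty$.

\textsc{Mix}$(h)$ repeats the following step $5\tau$ times and returns the final $h$. Agent $i$ broadcasts $m_i=Q(h_i/(2d_i))$ and sets
\begin{equation}
h_i\leftarrow h_i-d_im_i+\sum_{j\in\mathcal{N}_i^{\text{in}}}m_j. \label{mix}
\end{equation}
This preserves $\bar h$ exactly, and without rounding it is $h\leftarrow Ph$.

\begin{algorithm}[t]
\caption{SMR}
\textbf{Initialization}: $u^0=z^0=w^0=\tilde g^0=0$, $y_i^0=0$
\begin{algorithmic}[1]
\For{$k=0,1,\dots$, at every agent $i$}
\State $x^k=\alpha z^k+\theta w^k+(1-\alpha-\theta)u^k$
\State $r_i=\nabla f_i(x^k)+y_i^k$
\State $s=\textsc{Sample}(r)$ and $g^k=\tilde g^k+s$
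\State $z^{k+1}=(z^k+\eta\mu x^k-\eta g^k)/(1+\eta\mu)$
\State $u^{k+1}=x^k+\alpha(z^{k+1}-z^k)$
\If{a common coin shows heads (probability $p$)}
\State $h=\textsc{Mix}(r-s)$ and $y_i^{k+1}=h_i-\nabla f_i(x^k)$
\State $\tilde g^{k+1}=g^k$ and $w^{k+1}=u^k$
\Else
\State Keep $y_i$, $\tilde g$ and $w$ unchanged
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The method is stated as Alg.~1, and its output is $u^k$. The momentum steps are those of Katyusha \cite{allenzhu} in loopless form \cite{kovalev,qian}. That method periodically needs an exact full gradient. Step~8 replaces it by a constant-factor reduction of the residuals. Incomplete mixing then adds variance but no bias, and neither push-sum ratios nor balancing weights are needed. With the constants of the next section, the parameters are
\begin{gather*}
b=\phi+\lceil\sqrt\tau\rceil+100,\quad p=\frac{b}{b+\tau},\quad\theta=\frac{12}{b},\\
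\alpha=\frac1{2\sqrt\kappa},\quad\eta=\frac1{\sqrt{\mu L}},\quad K=48\sqrt\kappa+\frac4p,\\
\nu=\epsilon\sqrt{\frac{\mu L}{100K}},\quad\zeta=\frac{\nu}{10\tau n\sqrt d}.
\end{gather*}

\section{Convergence analysis}

We use two assumptions throughout.
\begin{assumption}
The graph $\mathcal{G}$ is strongly connected. Its diameter and mixing time are at most the integers $\phi$ and $\tau$, respectively.
\end{assumption}
\begin{assumption}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa:=L/\mu$. The minimizer of each $f_i$ has norm at most $1$ (this fixes the unit of length).
\end{assumption}

The first lemma collects what is needed from the subroutines.
\begin{lemma}
Let Assumption~1 hold and fix $r$. All agents obtain the same $s=\textsc{Sample}(r)$. With $h=\textsc{Mix}(r-s)$, we have $\E s=\bar r$, $\bar h=\bar r-s$, and
\[
\E\norm{s-\bar r}^2\le\frac2b|r|^2+\nu^2,\qquad\E|h|^2\le\frac18|r|^2+8\nu^2.
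\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}[Full Participation]
Let Assumptions~1 and~2 hold, $q=1$ and $\epsilon\in(0,\frac12]$. With probability at least $3/4$, Alg.~1 reaches accuracy $\epsilon$ within
\[
T=\mathcal{O}\Big(\big(\tau+\sqrt{\kappa\tau}+\phi\sqrt\kappa\big)\log\frac{\kappa\tau}{\epsilon}\Big)
\]
rounds. It uses messages of $\mathcal{O}(d\log(nd\kappa\tau/\epsilon))$ bits and $\mathcal{O}((\sqrt\kappa+\sqrt\tau)\log(\kappa\tau/\epsilon))$ gradient evaluations per agent. All hidden constants are absolute.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}[Partial Participation]
Let Assumptions~1 and~2 hold and let $\epsilon$, $T$ be as in Thm.~1. For any $q>0$, accuracy $\epsilon$ can be reached with probability at least $2/3$ in $T\lceil q^{-1}\ln(12nT)\rceil$ rounds, with the same message length.
\end{corollary}
\begin{proof}
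Replace each round by a phase of $\lceil q^{-1}\ln(12nT)\rceil$ rounds, during which an agent repeats its message whenever it is active. The probability that some agent is inactive for a whole phase is at most $1/12$.
\end{proof}

\section{Lower bound}

We now show that the term $\tau\log(1/\epsilon)$ cannot be avoided. No linearity or span condition is imposed on the algorithm, and we make no attempt to optimize constants.

\begin{theorem}[All Algorithms]
Let $\tau\ge5000$, $\beta\ge1$, $q_i=q\in(0,1]$ for all $i$, and $0<\epsilon\le(\tau\beta/q)^{-200}$. There is an $n\le1/\epsilon$ with the following property. Suppose that a $T$-round algorithm with $\beta$-bit messages reaches accuracy $\epsilon$ with probability at least $2/3$
\begin{itemize}
\item on every balanced graph on $[n]$ with diameter at most $7$ and mixing time at most $\tau$, and
\item for all costs $f_i(x)=\frac\mu2\norm{x-(v_i,0,\dots,0)}^2$ with $v_i\in\{0,1\}$.
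\end{itemize}
Then
\[
T\ge10^{-5}\,\frac\tau q\,\ln\frac1\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}[Optimal Complexity]
Let $\tau,\beta,q,\epsilon$ be as in Thm.~2, and let $\phi\ge7$, $\bar n\ge1/\epsilon$ and $\kappa\le\min\{\tau,\tau^2/\phi^2\}$. Let $\beta$ be at least the message length of Thm.~1 for $\bar n$ agents. Let $T^\star$ be the least number of rounds in which accuracy $\epsilon$ can be reached with probability $2/3$ on all instances with at most $\bar n$ agents that satisfy Assumptions~1 and~2. For $q=1$,
\[
T^\star=\Theta\big(\tau\log(1/\epsilon)\big).
\]
For every $q$, $T^\star$ is $\Omega\big(\frac\tau q\log\frac1\epsilon\big)$ and $\mathcal{O}\big(\frac\tau q\log\frac1\epsilon\,\log\bar n\big)$.
\end{corollary}
\begin{proof}
Here $\sqrt{\kappa\tau}+\phi\sqrt\kappa\le2\tau$ and $\kappa\tau\le1/\epsilon$. Combine Thm.~1, Cor.~1 and Thm.~2.
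\end{proof}

The hard graphs contain many \emph{tubes} of unknown lengths, each holding one bit at its entrance. At every level of a tube, a fraction of order $1/\tau$ of the arcs leads toward three gateways, and at its last level all arcs do. The gateways learn the bits almost at once. However, the recipient of one arc cannot tell whether the tube ends at that level, so it does not know what share of the bit to count. A random walk resolves this correctly by waiting for the rest of the mass to leave the tube. To show that nothing faster exists, we reduce to the following three-party problem, a variant of the odd cycle game \cite{cleve}.

A \emph{twisted cycle} is a cycle on $\ell\ge4$ vertices with three additional pieces of data:
\begin{itemize}
\item each edge $e$ is oriented from a tail $e^-$ to a head $e^+$;
\item the edges are split into pairs, each made of one clockwise and one counterclockwise edge;
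\item the edges carry signs $\chi_e=\pm1$ whose product is $-1$.
\end{itemize}
Put $\delta:=1/(25\ell^6)$ and define a random \emph{query} $(a,t,a')$ with a sign as follows. With probability $1-\delta$, $a=a'$ is a uniform vertex, $t$ is blank and the sign is $+1$. With probability $\delta$, a uniform edge $e$ is drawn, $(a,a')=(e^-,e^+)$, $t$ is the pair containing $e$, and the sign is $\chi_e$.

\begin{lemma}
Let $(\mathbf a,\mathbf t,\mathbf a')$ collect $N$ independent queries on a twisted cycle, and let $\chi$ be the product of their signs. For all functions $g_1,g_2,g_3$ with values in $[-1,1]$,
\[
\big|\E[\chi\,g_1(\mathbf a)g_2(\mathbf t)g_3(\mathbf a')]\big|\le\exp\Big(-\frac N{100\ell^8}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
The size of the hard graphs is polynomial in $1/\epsilon$, so Thm.~2 does not describe the limit $\epsilon\to0$ on a fixed graph. A restriction of this kind is necessary, since on a fixed graph the agents can eventually learn the topology. Some relation between $\epsilon$ and $\tau$ is also necessary, since \textsc{Sample} alone, with $b$ of order $1/\epsilon^2$, averages in $\mathcal{O}(\phi+1/\epsilon^2)$ rounds. The construction uses agents of large degree and the fact that messages are broadcast.
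\end{remark}

\section{Comparison with IPD and gossip-based methods}

We count communication rounds per digit of accuracy and omit logarithmic factors.\\
$\bullet$ The rate (\ref{ipdrate}) of IPD corresponds to $\kappa+(1-\lambda_2(P))^{-1}$ outer iterations. Each must run until the balanced weight matrix has contracted the disagreement \cite[Cor.~1]{ipd}.\\
$\bullet$ Nesterov's method with an inner push-sum loop uses about $\sqrt\kappa\,\tau$ rounds. The single-loop method of \cite{song} likewise multiplies $\sqrt\kappa$ by a network factor.\\
$\bullet$ SMR uses $\tau+\sqrt{\kappa\tau}+\phi\sqrt\kappa$ rounds. For $\phi\le\sqrt\tau$ this is $\mathcal{O}(\max\{\kappa,\tau\})$. This is the separation (\ref{ipdrate}) per communication round, with the mixing time in place of the inverse spectral gap. At $\kappa=\tau$, the count drops from $\tau^{3/2}$ to $\tau$.

SMR assumes more than IPD and Push-DIGing do: identifiers, common randomness and the value of $n$. Thm.~2 grants all of these to the algorithm. Its graphs are balanced, so equal weights already balance them, and the lower bound is not a cost of weight balancing. On a known or undirected graph of diameter $7$, a tree averages the same data in $\mathcal{O}(1)$ rounds under full participation. The cost $\tau\log(1/\epsilon)$ thus arises from one-way links and an unknown topology together.

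\section{Conclusion}

In the broadcast model with known out-degrees, identifiers and common randomness, the effects of conditioning and connectivity can be made additive (Thm.~1). On large networks and at high accuracy, the mixing time is a barrier for every algorithm, even at constant diameter, and partial participation raises it by $1/q$ (Thm.~2). Under full participation, the two results determine the optimal complexity in that regime when $\kappa\le\min\{\tau,\tau^2/\phi^2\}$ (Cor.~2). We do not know whether the term $\sqrt{\kappa\tau}$ is necessary when $\kappa>\tau$, or whether Thm.~2 extends to bounded degrees or to link-specific messages.

\section*{Appendix}

\textbf{\emph{Proof of Lemma~1}}:

\emph{Flooding.} This is the pipelining argument of \cite{topkis}. Number the records by increasing rank, and let $i_0,i_1,\dots$ be a path starting at the creator of record $j$. We claim that by the end of round $l+k$, agent $i_l$ has broadcast either record $j$ or $k$ records that precede it.

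We use induction on $l+k$. The claim is clear if $k=0$ or $l=0$. Otherwise, suppose that $i_l$ has not met this goal after round $l+k-1$. By induction, it has sent exactly $k-1$ preceding records, and $i_{l-1}$ has sent record $j$ or $k$ preceding records. Hence $i_l$ knows an unsent record numbered at most $j$, and it sends one in round $l+k$. This proves the claim.

Taking $k=j$ shows that everyone knows record $j$ after $\phi+j-1$ rounds. So everyone learns the first $b+2$ records, or all records if there are fewer, and computes the same $s$.

\emph{Sampling.} The variance bound is due to Szegedy \cite{szegedy}, and we follow \cite{daliri}. Condition on $\tilde r$, and consider only the agents with $a_i:=\norm{\tilde r_i}>0$. Put $X_i:=\mathbf{1}_{i\in S}/\min\{1,a_i\vartheta\}$. Ranks that do not exist are taken to be $\infty$.

Let $\vartheta_i$ be the $(b+1)$-th least rank among the agents other than $i$. Then $i\in S$ exactly when $U_i<a_i\vartheta_i$, in which case $\vartheta=\vartheta_i$. Hence
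\[
\E X_i=1,\qquad\text{Var}\,X_i\le\E[1/\vartheta_i]/a_i.
\]
Two agents $i\ne j$ both lie in $S$ exactly when their ranks are below the $b$-th least rank of the others, and that rank is then $\vartheta$. Hence $\E X_iX_j=1$, so the $X_i$ are uncorrelated.

Now apply the identity $\E X_j=1$ to a sample of size $b$ from the agents other than $i$. Its threshold is $\vartheta_i$, and each sampled agent contributes $\max\{a_j,1/\vartheta_i\}$ to the estimate of $\sum_{j\ne i}a_j$. This gives $b\,\E[1/\vartheta_i]\le\sum_ja_j$. Thus, given $\tilde r$, the vector $s$ has mean $\frac1n\sum_i\tilde r_i$ and variance
\[
\frac1{n^2}\sum_ia_i^2\,\text{Var}\,X_i\le\frac{|\tilde r|^2}b .
\]
Rounding is unbiased and moves each vector by at most $\zeta\sqrt d\le\nu/10$. Therefore $\E s=\bar r$ and
\begin{equation}
\big(\E\norm{s-\bar r}^2\big)^{1/2}\le|r|/\sqrt b+\nu/5. \label{svar}
\end{equation}
Squaring gives the first inequality.

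\emph{Mixing.} Let $e_j$ be the $j$-th unit vector and $\mathbf 1$ the all-one vector of $\mathbb{R}^n$. Every $v\in(\mathbb{R}^d)^n$ can be written as
\[
v=\sum_j(e_j-\mathbf 1/n)\otimes v_j+\mathbf 1\otimes\bar v .
\]
Since $\norm{P^{5\tau}(e_j-\mathbf 1/n)}_1\le1/16$, we get $|P^{5\tau}v|\le|v|/16+\norm{\bar v}$. Take $v=r-s$, for which $|v|\le2|r|+\norm{s-\bar r}$. Each step (\ref{mix}) differs from multiplication by $P$ by at most $2n\zeta\sqrt d$ in the norm $|\cdot|$, and these errors sum to at most $\nu$. Hence
\[
|h|\le\tfrac18|r|+\tfrac{17}{16}\norm{s-\bar r}+\nu .
\]
By (\ref{svar}) and $b\ge100$, we have $(\E|h|^2)^{1/2}\le|r|/4+2\nu$. Squaring gives the second inequality. Finally, $\bar h=\bar r-s$ because (\ref{mix}) preserves sums.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Theorem~1}}:
We may assume $\phi\le n$. We first allow messages of any length. Drop the index $k$, mark the next iterate by $+$, and take expectations conditionally on the past.

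By Lemma~1, all agents hold the same $x,u,z,w,\tilde g$. The identity $\tilde g=-\bar y$ is preserved, because after step~8 we have $\bar y^+=\bar r-s-\nabla f(x)=-g$. It follows that $g-\nabla f(x)=s-\bar r$, and so $\E g=\nabla f(x)$. Define
\begin{align*}
F(v)&:=f(v)-f(x^\star),\\
B_v&:=f(v)-f(x)-\langle\nabla f(x),v-x\rangle\ge0 .
\end{align*}

\emph{Primal step.} The point $z^+$ minimizes $\langle g,\cdot\rangle+\frac1{2\eta}\norm{\cdot-z}^2+\frac\mu2\norm{\cdot-x}^2$. Strong convexity of this function and $\alpha/(2\eta)=L\alpha^2=\mu/4$ give
\begin{align*}
\alpha\langle g,z^+-x^\star\rangle\le{}&\tfrac\mu4\norm{z-x^\star}^2-\tfrac\mu4(1+\eta\mu)\norm{z^+-x^\star}^2\\
&-L\alpha^2\norm{z^+-z}^2+\tfrac{\alpha\mu}2\norm{x-x^\star}^2 .
\end{align*}
Smoothness and Young's inequality give
\begin{align*}
f(u^+)\le{}&f(x)+\alpha\langle g,z^+-z\rangle\\
&+L\alpha^2\norm{z^+-z}^2+\tfrac1{2L}\norm{s-\bar r}^2 .
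\end{align*}
Step~2 implies
\[
\alpha(x^\star-z)=\alpha(x^\star-x)+\theta(w-x)+(1-\alpha-\theta)(u-x).
\]
Add the two inequalities, take expectations, and use this identity and the strong convexity of $f$. We obtain
\begin{align}
&\E\big[F(u^+)+\tfrac\mu4(1+\eta\mu)\norm{z^+-x^\star}^2\big]\notag\\
&\quad\le(1-\alpha-\theta)(F(u)-B_u)+\theta(F(w)-B_w)\notag\\
&\qquad+\tfrac\mu4\norm{z-x^\star}^2+\tfrac1{2L}\E\norm{s-\bar r}^2. \label{primal}
\end{align}

\emph{Dual step.} Let $\rho_i:=\nabla f_i(w)+y_i$. Convexity and smoothness of the $f_i$ give, for every $v$,
\[
\frac1n\sum_i\norm{\nabla f_i(v)-\nabla f_i(x)}^2\le2LB_v .
\]
Hence $|r|^2\le2|\rho|^2+4LB_w$, and Lemma~1 yields
\begin{equation}
\frac1{2L}\E\norm{s-\bar r}^2\le\frac{2|\rho|^2}{bL}+\frac{4B_w}b+\frac{\nu^2}{2L}. \label{var}
\end{equation}
If the coin shows heads, then $\rho_i^+=h_i+\nabla f_i(u)-\nabla f_i(x)$, so $|\rho^+|^2\le2|h|^2+4LB_u$. Otherwise $\rho^+=\rho$. By Lemma~1 again,
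\begin{equation}
\E|\rho^+|^2\le\big(1-\tfrac p2\big)|\rho|^2+p\,(LB_w+4LB_u+16\nu^2). \label{dual}
\end{equation}

\emph{Potential.} Let $c_w:=(\theta+\alpha/2)/p$, $c_\rho:=8/(bpL)$ and
\[
\Psi:=F(u)+\tfrac\mu4(1+\eta\mu)\norm{z-x^\star}^2+c_wF(w)+c_\rho|\rho|^2 .
\]
Combine (\ref{primal})--(\ref{dual}) with $\E F(w^+)=(1-p)F(w)+pF(u)$. The coefficient of $B_w$ is $12/b-\theta=0$. The coefficient of $B_u$ is $32/b-(1-\alpha-\theta)\le0$. Therefore
\begin{align*}
\E\Psi^+\le{}&\big(1-\tfrac\alpha2\big)F(u)+\tfrac\mu4\norm{z-x^\star}^2\\
&+\big(c_w-\tfrac\alpha2\big)F(w)+\big(1-\tfrac p4\big)c_\rho|\rho|^2+\tfrac{2\nu^2}L .
\end{align*}
Since $b+\tau\le b^2$, we have $bp\ge1$ and $\theta/p\le12$. Thus $2c_w/\alpha\le48\sqrt\kappa+1/p\le K$. Also $\eta\mu=1/\sqrt\kappa$. Comparing term by term gives
\[
\E\Psi^+\le(1-1/K)\Psi+2\nu^2/L .
\]

Assumption~2 implies $\frac\mu2\norm{x^\star}^2\le F(0)\le L/2$ and $|\rho^0|\le L$. Hence $\Psi^0\le16L/p$, and
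\begin{equation}
\E\Psi^k\le\frac{16L}p\,e^{-k/K}+\frac{\mu\epsilon^2}{50}. \label{psi}
\end{equation}
Run $k^\star:=\lceil K\ln(800\kappa/(p\epsilon^2))\rceil$ iterations. Since $\Psi\ge\frac\mu2\norm{u-x^\star}^2$, the expected squared error is at most $0.08\,\epsilon^2$. So accuracy $\epsilon$ fails with probability at most $0.08$.

\emph{Costs.} Each iteration uses one gradient per agent, and $K=\mathcal{O}(\sqrt\kappa+\sqrt\tau)$. It uses $\phi+b+1+5\tau p\le7b$ rounds in expectation. The total therefore exceeds $T:=70bk^\star$ with probability at most $0.1$. Moreover,
\[
bK=48b\sqrt\kappa+4(b+\tau)=\mathcal{O}\big(\tau+\sqrt{\kappa\tau}+\phi\sqrt\kappa\big).
\]

Every vector sent in an iteration lies in $\zeta\mathbb{Z}^d$ and has norm at most $n(|r|+\norm s+2\nu)$. We have $|r|\le|\rho|+L\norm{x-w}$, and $x$ is a convex combination of $u,z,w$. By (\ref{psi}) and Lemma~1, the second moment of this bound on the norm is at most $L^2$ times a fixed polynomial in $n,\kappa,\tau$. Also, $L/\zeta$ and $k^\star$ are bounded by a fixed polynomial in $n,d,\kappa,\tau,1/\epsilon$. By Markov's inequality and a union bound over the iterations, with probability at least $0.95$ every transmitted coordinate fits in $\mathcal{O}(\log(nd\kappa\tau/\epsilon))$ bits. On that event, limiting the message length does not change the run.

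The total failure probability is at most $0.23$.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Lemma~2}}:
We need two facts about a matrix $Z$ on $\mathbb{C}^\ell\otimes\mathbb{C}^\ell$. It is called \emph{separable} if $Z=\sum_ju_ju_j^*\otimes v_jv_j^*$ for some vectors $u_j,v_j$.

(i) If $Z$ is Hermitian and $\norm{Z-I}_F\le1$ in the Frobenius norm, then $Z$ is separable \cite[Thm.~1]{gurvits}.

(ii) Let $Z$ be separable, with quadratic form at most $\lambda$ on unit product vectors. Then the quadratic form of $Z^{\otimes N}$ at $\xi\otimes\xi'$ is at most $\lambda^N\norm\xi^2\norm{\xi'}^2$ for all $\xi,\xi'\in(\mathbb{C}^\ell)^{\otimes N}$ \cite{harrow}. Here the $k$-th copy of $Z$ acts on the $k$-th factors of $\xi$ and $\xi'$.

To see (ii), expand the first copy of $Z$. By induction on $N$, the form is at most
\[
\lambda^{N-1}\sum_j\norm{(u_j^*\otimes I)\xi}^2\,\norm{(v_j^*\otimes I)\xi'}^2 .
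\]
The sum equals $\text{tr}\,Z(\Sigma\otimes\Sigma')$, where $\Sigma,\Sigma'\succeq0$ are the partial traces of $\xi\xi^*$ and $\xi'\xi'^*$ on the first factor. Diagonalizing $\Sigma$ and $\Sigma'$ bounds it by $\lambda\norm\xi^2\norm{\xi'}^2$.

\emph{Step 1: removing $g_2$.} Let $C$ be the expectation to be bounded. Apply Cauchy--Schwarz in $\mathbf t$, and expand the square using two copies of the queries that are independent given $\mathbf t$. This gives
\begin{equation}
C^2\le\big\langle g_1\otimes g_1,\ W^{\otimes N}(g_3\otimes g_3)\big\rangle, \label{cs}
\end{equation}
where the inner product uses the uniform probability on $([\ell]^2)^N$, $W:=(1-\delta)I+\delta J$, and
\[
J:=\frac\ell2\sum_{(e,\tilde e)}\chi_e\chi_{\tilde e}\,\mathbf 1_{(e^-,\tilde e^-)}\mathbf 1_{(e^+,\tilde e^+)}^T .
\]
The sum is over the $2\ell$ ordered couples of edges that lie in the same pair, including $e=\tilde e$, and $\mathbf 1_{(a,\tilde a)}$ is a coordinate vector.

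Let $\Delta$ be the diagonal matrix to which each couple adds $\ell/4$ at $(e^-,\tilde e^-)$ and $\ell/4$ at $(e^+,\tilde e^+)$. Let $\Pi$ project on the coordinates $(a,a)$, and put $\Delta':=\Delta-\Pi/\ell$. Then
\[
\Delta'\succeq0,\qquad\text{tr}\,\Delta'=\ell^2-1,\qquad\norm{\Delta'}_F,\norm J_F\le\ell^2 .
\]

\emph{Step 2: product vectors.} We claim that
\begin{equation}
\text{Re}\,\psi^*(J-\Delta')\psi\le0 \label{prod}
\end{equation}
for every $\psi=\xi\otimes\xi'$ with $\xi,\xi'\in\mathbb{C}^\ell$. For a pair $t$, define vectors in $\mathbb{C}^2$ by $\xi_t^-:=(\xi(e^-))_{e\in t}$ and $\xi_t^+:=(\chi_e\xi(e^+))_{e\in t}$, and likewise for $\xi'$. Then
\[
\text{Re}\,\psi^*(\Delta-J)\psi=\frac\ell4\sum_t\norm{\xi_t^-\otimes\xi_t'^-
-\xi_t^+\otimes\xi_t'^+}^2 .
\]
Choose $\omega_t$ of modulus one with $\omega_t(\xi_t^-)^*\xi_t^+\ge0$. In the $t$-th term, replace $\xi_t^+$ by $\omega_t\xi_t^+$ and replace $\xi_t'^\pm$ by their entrywise moduli. This keeps the norms of both tensors and does not decrease the real part of their inner product, so the term does not increase. Now keep only the entries with $e=\tilde e$. With $\gamma(a):=\xi(a)|\xi'(a)|$, the sum is at least
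\[
\sum_t\sum_{e\in t}|\gamma(e^-)-\omega_t\chi_e\gamma(e^+)|^2 .
\]

Going once around the cycle, each $\omega_t$ is met once as itself and once conjugated, so the phases multiply to $\prod_e\chi_e=-1$. After the entries of $\gamma$ are multiplied by suitable phases, the last expression becomes the Laplacian form of the $\ell$-cycle with antiperiodic boundary condition. Its least eigenvalue is $2-2\cos(\pi/\ell)\ge4/\ell^2$. Hence
\[
\text{Re}\,\psi^*(\Delta-J)\psi\ge\norm\gamma^2/\ell=\psi^*\Pi\psi/\ell,
\]
which is (\ref{prod}).

\emph{Step 3: tensorization.} Factor $W=\Gamma R$, where
\[
\Gamma:=(1-\delta)I+\delta\Delta',\qquad R:=I+\delta\Gamma^{-1}(J-\Delta').
\]
The diagonal entries of $\Delta'-I$ have mean $-1/\ell^2$ and modulus at most $\ell^2$. Since $|g_1|\le1$,
\begin{equation}
\norm{\Gamma^{\otimes N}(g_1\otimes g_1)}^2\le(1-2\delta/\ell^2+\delta^2\ell^4)^N. \label{left}
\end{equation}

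In operator norm, $\norm{\Gamma^{-1}}\le2$ and $\norm{\Gamma^{-1}-I}\le2\delta\ell^2$. Together with $\norm{J-\Delta'}_F\le2\ell^2$, this gives
\[
R^TR=I+\delta(J+J^T-2\Delta')+Y,\qquad\norm Y_F\le24\delta^2\ell^4 .
\]
In particular $\norm{R^TR-I}_F\le1$, so $R^TR$ is separable by (i). By (\ref{prod}), its form on unit product vectors is at most $1+24\delta^2\ell^4$. By (ii),
\begin{equation}
\norm{R^{\otimes N}(g_3\otimes g_3)}^2\le(1+24\delta^2\ell^4)^N. \label{right}
\end{equation}
Applying Cauchy--Schwarz to (\ref{cs}) and using (\ref{left}) and (\ref{right}),
\[
C^4\le e^{N(-2\delta/\ell^2+25\delta^2\ell^4)}=e^{-N/(25\ell^8)} .
\]
Taking fourth roots completes the proof.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Theorem~2}}:
Let $\Lambda:=\ln(1/\epsilon)$, and note that $\Lambda\ge1700$. Let $c_0$ be the largest odd integer with $48(c_0+1)\le\tau$. Then $c_0\ge\tau/50\ge100$. Define
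\begin{gather*}
o_l:=\lceil c_l/c_0\rceil,\qquad c_{l+1}:=c_l+o_l\quad(l\ge0),\\
H:=\lfloor c_0\Lambda/100\rfloor-1,\qquad c:=c_{H+1},\\
N:=\lceil\epsilon^{-1/2}\rceil,\qquad M:=Nc^2,
\end{gather*}
and put $c_{-1}:=0$. Since $1\le o_l\le2c_l/c_0$,
\begin{equation}
H+2\le c\le c_0e^{2(H+1)/c_0}\le c_0\,\epsilon^{-1/50}. \label{cbound}
\end{equation}
We have $H/8\ge10^{-5}\tau\Lambda$. It therefore suffices to derive a contradiction from $T\le H/(8q)$.

\emph{Step 1: tubes.} A \emph{slot} consists of \emph{spine} agents $\sigma_0,\dots,\sigma_H$ and, for each $0\le l<H$, of $c_l$ \emph{relays} of level $l$. An \emph{outlet} is an arc that leaves the slot. For $0\le j\le H$ and $v\in\{0,1\}$, the tube $G_j^v$ is the following configuration of a slot.
\begin{itemize}
\item Agent $\sigma_0$ holds the bit $v$.
\item For $l<j$, agent $\sigma_l$ has an arc to each relay of level $l$ and has $o_l$ outlets. Each of these relays has one outgoing arc, to $\sigma_{l+1}$.
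\item Agent $\sigma_j$ has $c_{j+1}$ outlets.
\item The remaining agents are \emph{idle}. An idle $\sigma_l$ has $c_{l+1}-c_{l-1}$ outlets, and an idle relay has one.
\end{itemize}
For $l\le j$, the out-degree of $\sigma_l$ is $c_{l+1}$, whether or not the tube ends there. A slot has at most $c^2$ agents and at most $(H+2)c\le c^2$ outlets.

We describe a tube by a multiset of \emph{items}. For $l\le j$, each outlet of $\sigma_l$ gives one item. It is written $(l,v)$ if $l<H$, and $(H)$, without the bit, if $l=H$. One further item $[j]$ stands for all idle agents and their outlets. A tube has at most $2c$ items, and they determine it.

\emph{Step 2: the network.} There are $N$ slots and three players. An \emph{input} specifies a tube for each slot and divides its items among the players. Each player sees only its own items in each slot.

Each player owns one \emph{gateway} and $M$ \emph{conduits}. A conduit has a single outgoing arc, to its owner's gateway. Every gateway has an arc to each of $M$ further agents, the \emph{mirrors}. A player attaches the outlets represented by its items to distinct conduits of its own, in an order determined by those items. All agents other than the $\sigma_0$ hold the bit $0$.

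It remains to place the arcs that leave the mirrors. Each $\sigma_l$ requests $c_{l+1}-c_{l-1}$ incoming arcs. Each idle relay and each conduit without an outlet requests one. With these arcs, every agent other than a mirror is balanced. Since the mirrors receive $3M$ arcs, there are exactly $3M$ requests.

List the requests of the spine agents first, agent by agent, in a fixed order. Then list the remaining requests of players 1, 2 and 3 in turn, ordered by identifier, where an idle relay belongs to the holder of $[j]$. Serve the $k$-th request from mirror $k$ modulo $M$. Every mirror then has in-degree and out-degree $3$, and no parallel arcs arise.

The graph is thus balanced. Its set of agents does not depend on the input, and by (\ref{cbound}),
\[
n\le6Nc^2<1/(2\epsilon).
\]
In particular, an output of accuracy $\epsilon$ determines the sum of the bits.

Every agent reaches some gateway along at most three arcs, and every gateway reaches every agent along at most four. So the diameter is at most $7$.

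At any spine agent, the outlets make up at least a fraction $1/(c_0+1)$ of the outgoing arcs. From any start, the lazy walk is therefore at a gateway at time $3$ with probability at least $1/(8(c_0+1))$. It then moves to a uniform mirror with probability $1/2$. So every column of $P^4$ dominates $1/(16(c_0+1))$ times the uniform distribution on the mirrors. Hence $P^4$ contracts zero-sum vectors in $\ell_1$ by the factor $1-1/(16(c_0+1))$. Since $e^{-3/4}<1/2$, the mixing time is at most $48(c_0+1)\le\tau$.

\emph{Step 3: simulation.} Treat the common string and the activation pattern as public randomness. Call the pattern \emph{good} if no slot has rounds $t_0<\dots<t_{H-1}\le T$ with $\sigma_l$ active in round $t_l$ for every $l<H$. Since $H\ge\Lambda-2$, the pattern fails to be good with probability at most
\[
N\binom THq^H\le N(e/8)^H\le Ne^{-H}\le1/12 .
\]

The players simulate the algorithm on a shared blackboard. Players 1 and 2 first announce their numbers of requests. Each player then knows which mirrors serve its own agents, and the mirrors that serve the spine agents are fixed in advance. In each round, the players write the broadcasts of the three gateways. From these, everyone can compute the broadcasts and outputs of all mirrors.

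To run its conduits and its gateway, a player also needs the messages on its outlets. It computes them as follows.
\begin{itemize}
\item Item $[j]$: idle agents hear only mirrors, so the player can simulate them.
\item Item $(l,v)$: consider $\sigma_0,\dots,\sigma_l$ and the relays between them. They hear only each other and mirrors. Their in-neighbors, out-degrees and bits are determined by $(l,v)$, so the player can simulate them.
\item Item $(H)$: the player does the same, guessing $v=0$. Once the broadcasts of the mirrors are fixed, $v$ can affect $\sigma_H$ only through broadcasts by $\sigma_0,\dots,\sigma_{H-1}$ in increasing rounds. On a good pattern the guess therefore has no effect.
\end{itemize}
By induction on the rounds, the simulation is exact on good patterns. On every input, the output of a fixed mirror thus gives the parity of the $N$ bits with probability at least $2/3-1/12=7/12$. The number of bits written is at most
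\begin{equation}
C_0:=3\beta T+2\lceil\log_2(3M+1)\rceil\le6\Lambda\epsilon^{-1/200}. \label{comm}
\end{equation}

\emph{Step 4: two lists with the same items.} For $v\in\{0,1\}$, let the list $\mathcal{L}_v$ contain $c_H$ copies of $G_H^v$ and, for each $0\le j<H$, $o_j$ copies of $G_j^{1-v}$. Each list has $2c_H-c_0$ tubes.

Fix $l<H$. The copies of $G_H^v$ contain the item $(l,v)$ exactly $o_lc_H$ times. The other tubes of $\mathcal{L}_v$ contain the item $(l,1-v)$ exactly
\[
o_lc_{l+1}+o_l\sum_{l<j<H}o_j=o_lc_H
\]
times. The items $(H)$ and $[j]$ do not depend on the bit. Hence $\mathcal{L}_0$ and $\mathcal{L}_1$ have the same multiset of items. Together they contain $2c_H-c_0$ tubes with bit $1$, which is an odd number.

\emph{Step 5: a twisted cycle of inputs.} Represent each tube in the two lists by a directed path with one edge per item, in any order. Arrange these paths in a cycle, alternating between the lists. Paths of $\mathcal{L}_1$ point clockwise and paths of $\mathcal{L}_0$ point counterclockwise, so that consecutive paths share either their first or their last vertex. The cycle has length $\ell\le8c^2$. By Step~4, we can pair each clockwise edge with a counterclockwise edge that carries the same item.

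Assign multisets $X(a)$ and $X'(a)$ to each vertex $a$ as follows.
\begin{itemize}
\item At an inner vertex of a path, $X(a)$ and $X'(a)$ are the items of that path before and after $a$.
\item At a shared first vertex, $X(a)$ is empty and $X'(a)$ consists of the items of $G_0^0$.
\item At a shared last vertex, $X(a)$ consists of the items of $G_0^0$ and $X'(a)$ is empty.
\end{itemize}
For every vertex $a$, the items in $X(a)$ and $X'(a)$ together form a tube. Call its bit $v(a)$. For every edge $e$, the items in $X(e^-)$, the item on $e$ and the items in $X'(e^+)$ form the tube of its path. Call its bit $v(e)$.

Put $\chi_e:=(-1)^{v(e)-v(e^-)}$. This sign is $-1$ exactly on the first edges of the paths with bit $1$. By Step~4 the signs multiply to $-1$, so we have a twisted cycle.

Draw an independent query $(a,t,a')$ for each slot. Give $X(a)$ to player~1, the item of $t$ (nothing if $t$ is blank) to player~2, and $X'(a')$ to player~3. This is always a valid input. If $V$ is the sum of its bits, then
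\[
(-1)^V=\chi\prod_{k=1}^N(-1)^{v(a_k)} .
\]

\emph{Step 6: contradiction.} By Step~3, we can fix the public randomness so that the protocol's guess for $(-1)^V$ has correlation at least $1/6$ with $(-1)^V$ under this distribution.

The protocol has at most $2^{C_0}$ transcripts, and each determines the guess. The indicator of a transcript is a product of functions of $\mathbf a$, $\mathbf t$ and $\mathbf a'$, since each player's messages depend only on its own items and the blackboard. The factor $\prod_k(-1)^{v(a_k)}$ can be absorbed into the function of $\mathbf a$. Summing Lemma~2 over the transcripts gives
\[
\frac16\le2^{C_0}\exp\Big(-\frac N{100\ell^8}\Big).
\]
By (\ref{cbound}), $c_0\le\tau/48$ and $\tau\le\epsilon^{-1/200}$,
\[
\frac N{100\ell^8}\ge\frac{\epsilon^{-1/2+16/50}}{100\cdot8^8c_0^{16}}\ge\frac{\epsilon^{-0.18}}{\tau^{16}}\ge\epsilon^{-0.1}.
\]
It follows that $C_0\ge e^{\Lambda/10}-2$. Since $\Lambda\ge1700$, this contradicts (\ref{comm}).$\hfill\blacksquare$

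\end{document}
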